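# On Multi-View Active Learning without Non-Degradation: Tight Bounds with and without Pseudo-Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view active learning queries examples on which two views disagree. Its known logarithmic sample complexity under α-*expansion* relies on a *non-degradation* assumption, which says that retraining spoils very few correct predictions. In this paper, we first improve the bound of Wang and Zhou (2008), under their assumptions, to $O(\frac V\alpha\log\frac1\epsilon+\log\frac1\delta)$, where $V$ is the VC-dimension. Then we remove non-degradation. If expansion holds for Boolean combinations of hypotheses, arbitrary consistent single-view learners can be turned efficiently into an active learner that uses $O(\frac V\alpha\log\frac1\epsilon\log\frac1{\alpha\epsilon})$ labels. Combining it with semi-supervised learning reduces this to $O(\frac{V\log V}\alpha\log\frac1\epsilon)$. Finally, we prove that these rates are optimal for black-box algorithms over a wide range of parameters, and that expansion for the hypothesis classes alone does not suffice.

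## 1. Introduction

In many learning tasks it is far easier to collect examples than to label them. It is therefore important to know how few labels an efficient learner needs when unlabeled data are plentiful.

One way to save labels is *semi-supervised learning*. In the *multi-view* setting of Blum and Mitchell (1998), each example has two descriptions, either of which determines its label. Balcan et al. (2005) showed that co-training succeeds under an *expansion* assumption, provided that the learners can learn from positive data alone and are never confidently wrong. If one can search both hypothesis classes jointly for a pair that agrees on unlabeled data, the number of labels need not grow with the desired accuracy at all (Balcan & Blum, 2010). However, efficient single-view learners do not provide such a search. Efficient methods are known in special cases, such as linear separators with weakly dependent views (Blum & Mansour, 2017).

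Another way is *active learning*, where the learner selects the examples to be labeled. With one view, reaching error $\epsilon$ can take $\Omega(\frac1\epsilon)$ labels even for simple classes (Dasgupta, 2006; Hanneke & Yang, 2015). With two views, *co-testing* (Muslea et al., 2006) queries *contention points*, on which the two current classifiers disagree. Wang and Zhou (2008) proved that, under α-expansion and for small $\epsilon$, this needs

$$O\Big(\frac1{\alpha^2}\log\frac\alpha\epsilon\Big(V\log\frac2\alpha+\log\frac{\log(1/\epsilon)}{\alpha\delta}\Big)\Big)$$

labels. Their proof also assumes that the new classifiers rarely err where both old ones were right. This is a condition on the run of the algorithm, and consistency with the training data does not imply it. Wang and Zhou (2010) called a condition of this kind *non-degradation*. For noisy labels they gave an $\widetilde O(\log\frac1\epsilon)$ bound with it and an $\widetilde O(\frac1\epsilon)$ bound without it. We know of no earlier polylogarithmic bound for arbitrary consistent learners, even in the realizable case.

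In this paper, we determine how many labels are needed when the single-view learners are used as black boxes. For constant confidence and small $\epsilon$, the results are as follows.

| Non-degradation assumed | Pseudo-labels used | Number of labels |
|---|---|---|
| yes | no | $\Theta(\frac V\alpha\log\frac1\epsilon)$ |
| no | no | $\Theta(\frac V\alpha\log^2\frac1\epsilon)$ |
| no | yes | $\Theta(\frac{V\log V}\alpha\log\frac1\epsilon)$ |

The first row uses exactly the assumptions of Wang and Zhou (2008). The last row is our main result, and comparing it with the second gives the exact order of the gain from semi-supervised learning. These two rows require expansion for Boolean combinations of hypotheses. Some strengthening of this kind is unavoidable: with expansion for the hypothesis classes only, a black-box algorithm needs nearly $V/\epsilon$ labels or exponentially many calls to its learners.

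The closest work in technique is that of Głuch and Urbanke (2021), who used clipped vote counts to learn from $O(V\,\mathrm{polylog}\frac1\epsilon)$ random counterexamples. Their oracle samples the whole error region of any proposed classifier, whereas contention points expose only a part of it. We also borrow reweighting from boosting (Schapire, 1990), capped weights from Domingo and Watanabe (2000), and a floor on weights from Littlestone and Warmuth (1994). The use of samples so small that they probably contain no wrong label goes back to Kearns and Li (1993).

Section 2 gives the setting. Section 3 treats purely active learning, and Section 4 adds semi-supervised learning. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

Let $\mathbb D$ be a distribution on $X=X_1\times X_2$. The label of $x=(x_1,x_2)$ is $y(x)\in\{-1,1\}$, and almost surely $y(x)=c_1(x_1)=c_2(x_2)$ with $c_j\in\mathcal H_j$. Both classes have VC-dimension at most $V$, where $V\ge2$. We regard functions on $X_j$ as functions on $X$ and make the usual measurability assumptions. Throughout, $0<\alpha,\rho\le1$ and $0<\epsilon,\delta\le\frac12$.

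We write $Pr$ for mass under $\mathbb D$, and $\mathbf P,\mathbf E$ for probability and expectation over a run of an algorithm. For $w:X\to[0,1]$, let $\langle w\rangle=\int w\,d\mathbb D$, and let $\mathbb D_w$ have density $w/\langle w\rangle$ with respect to $\mathbb D$. For a set $Q$, let $\mathbb D_Q$ be $\mathbb D$ conditioned on $Q$.

A *base learner* for view $j$ receives examples with proposed labels and returns a member of $\mathcal H_j$. We require only that, **if all proposed labels are correct, the returned hypothesis fits them**. Subject to this, its choice is arbitrary and may depend on the whole past.

A *black-box algorithm* may draw unlabeled examples, query their labels, pass drawn examples with any proposed labels to the base learners, and evaluate returned hypotheses on drawn examples. It has no other access to the features or the classes, and it outputs a Boolean function of the returned hypotheses. It is *purely active* if it passes only queried examples with their true labels.

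For classifiers $f_1,f_2$ on the two views, let $W_j=\{f_j\ne y\}$ and $err(f_j)=Pr(W_j)$. Their contention set is the symmetric difference $Q=W_1\oplus W_2$.

**Definition 1** *$\mathbb D$ is $(\alpha,\rho)$-expanding with respect to $\mathcal F_1\times\mathcal F_2$ if every pair $(f_1,f_2)\in\mathcal F_1\times\mathcal F_2$ with $Pr(W_1\cup W_2)\le\rho$ satisfies*

$$Pr(W_1\oplus W_2)\ge\alpha\,Pr(W_1\cap W_2).$$

Wang and Zhou (2008) require $Pr(W_1\oplus W_2)\ge\alpha\min[Pr(W_1\cap W_2),1-Pr(W_1\cup W_2)]$ for all pairs, which implies Definition 1 with $\rho=\frac12$. They define this both for arbitrary sets and for $\mathcal H_1\times\mathcal H_2$, and their theorem uses the latter.

We also use the class $\mathcal B_j$ of finite Boolean combinations of members of $\mathcal H_j$. Suppose both class-conditional distributions are α-expanding for arbitrary sets, in the sense of Balcan et al. (2005). Summing over the two labels then gives Definition 1 for $\mathcal B_1\times\mathcal B_2$, with $\rho$ equal to half the smaller class probability.

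Put $q=Pr(Q)$, $u=Pr(W_1\cup W_2)$ and $r=err(f_1)+err(f_2)$. Since $u=q+Pr(W_1\cap W_2)$ and $r=q+2Pr(W_1\cap W_2)$, every pair covered by Definition 1 satisfies

$$q\ge\alpha u/2\qquad\text{and}\qquad q\ge\alpha r/3.\tag{1}$$

Our only tool from VC theory is the ε-net theorem (Blumer et al., 1989), applied to the sets $\{h\ne g\}$.

**Lemma 1** *Let $\mathcal H$ have VC-dimension at most $V$, let $\mu$ be a distribution, and let $g$ be any binary labeling. Draw $n$ points independently from $\mu$. Let $\xi$ be the supremum of $\mu(h\ne g)$ over all $h\in\mathcal H$ that agree with $g$ on these points, or $0$ if there is none. For an absolute constant $C$, if $n\ge\frac C\eta(V\ln\frac2\eta+\ln\frac1\delta)$, then $\mathbf P(\xi>\eta)\le\delta$.*

Taking both parameters equal to $\eta/2$ gives a sample size $n(\eta)=\Theta(\frac V\eta\log\frac2\eta)$ for which $\mathbf E\xi\le\eta$. We fix $m=n(1/72)=\Theta(V)$.

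## 3. Sample Complexity of Purely Active Multi-View Learning

We call the algorithm of Wang and Zhou (2008) *Paradigm 1*. It begins with a random labeled sample. In round $i$ it trains a hypothesis in each view on all labels obtained so far, and then queries a batch drawn from their contention set $Q_i$. With $W_j^i$ denoting the error regions in round $i$, their non-degradation assumption is

$$Pr\big(W_j^{i+1}\setminus(W_1^i\cup W_2^i)\big)\le\frac\alpha{16}Pr(Q_i)\qquad(j=1,2).\tag{2}$$

**Theorem 1** *Suppose $\mathbb D$ is $(\alpha,\frac12)$-expanding with respect to $\mathcal H_1\times\mathcal H_2$ and Eq. 2 holds. With batches of size $O(V)$, Paradigm 1 uses $O(\frac V\alpha\log\frac1\epsilon+\log\frac1\delta)$ labels, and its final pair has $Pr(W_1\cup W_2)\le\epsilon$ with probability at least $1-\delta$.*

**Proof.** By Lemma 1, $O(V+\log\frac1\delta)$ initial labels ensure, with probability $1-\delta/2$, that every consistent hypothesis has error at most $\frac14$. Then Eq. 1 applies in every round. If $q_i=0$, then $u_i=0$ and we are done.

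Call a round *good* if, in both views, every hypothesis fitting the new batch has error at most $\frac1{16}$ under $\mathbb D_{Q_i}$. With a batch of size $O(V)$, a round is good with conditional probability at least $1-e^{-4V}$.

Split $X$ into $W_1^i\cap W_2^i$, $Q_i$ and the rest. In a good round, Eqs. 1 and 2 give

$$u_{i+1}\le(u_i-q_i)+\frac{q_i}8+\frac{\alpha q_i}8\le\Big(1-\frac{3\alpha}8\Big)u_i.$$

In any round, $u_{i+1}\le(1+\frac\alpha8)u_i$. Take $s=\lceil\frac8\alpha\ln\frac1\epsilon+\frac1V\ln\frac2\delta\rceil$ rounds. The probability that fewer than half are good is at most $2^se^{-2Vs}\le\delta/2$. Otherwise $u_s\le e^{-\alpha s/8}\le\epsilon$. □

Theorem 1 makes the dependence on $1/\alpha$ linear and removes the $\log\log\frac1\epsilon$ factor. We now give up Eq. 2. A new hypothesis may then err anywhere outside $Q$, so we change a prediction only after repeated votes against it.

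Fix a view $j$, a classifier $f$ on $X_j$ and a *floor* $\psi:X_j\to(0,1]$. Given hypotheses $h_1,\dots,h_T$, define pointwise

$$w_1=\psi,\qquad w_{t+1}=\begin{cases}\min(1,2w_t)&\text{if }h_t\ne f,\\ \max(\psi,w_t/2)&\text{if }h_t=f,\end{cases}\qquad \bar w=\frac1T\sum_{t=1}^Tw_t.\tag{3}$$

**Lemma 2** *At every point,*

$$1-\frac1T\log_2\frac1\psi-\frac2T\sum_{t=1}^T\mathbf 1[h_t=f]\ \le\ \bar w\ \le\ \psi+\frac3T\sum_{t=1}^Tw_t\mathbf 1[h_t\ne f].$$

**Proof.** We always have $\psi\le w_t\le1$. If $h_t\ne f$, then $\log_2(w_{t+1}/w_t)=\min(1,-\log_2w_t)\ge1-w_t$. Otherwise $\log_2(w_{t+1}/w_t)\ge-1$. In both cases,

$$\log_2(w_{t+1}/w_t)\ge1-w_t-2\cdot\mathbf 1[h_t=f].$$

The left sides sum to at most $\log_2(1/\psi)$, which proves the lower bound.

For the upper bound, note that $w_{t+1}\le\frac12(w_t+\psi)+\frac32w_t\mathbf 1[h_t\ne f]$. Sum over $t$ and use $w_{T+1}\ge w_1$. □

Let $\mathcal L_Q$ be a correctly labeled sample from $Q$. The procedure $\mathrm{Repair}(f,\mathcal L_Q,\psi,T)$ runs Eq. 3. At step $t$ it queries $m$ examples from $\mathbb D_{w_t}$, and obtains $h_t$ by passing them to the base learner together with $\mathcal L_Q$. At the end it draws $\theta$ uniformly from $[0,1]$. It returns the classifier $f'$ that equals $-f$ on $\{\bar w\ge\theta\}$ and $f$ elsewhere.

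**Lemma 3** *Fix $f,\mathcal L_Q,\psi,T$, and let $W=\{f\ne y\}$ and $R=\{\psi\ge2^{-T/4}\}$. Suppose that $\langle\psi\rangle\le q/32$, and that every $h\in\mathcal H_j$ fitting $\mathcal L_Q$ has error at most $\xi$ under $\mathbb D_Q$. Then*

$$err(f)-\mathbf E\,err(f')\ge\frac12Pr(Q\cap W\cap R)-\frac43\xi q-\frac q{24}.$$

**Proof.** Given $\bar w$, the prediction at $x$ is reversed with probability $\bar w(x)$. The left side is therefore $G-B$, where $G=\mathbf E\langle\bar w\mathbf 1_W\rangle$ and $B=\mathbf E\langle\bar w\mathbf 1_{X\setminus W}\rangle$.

Outside $W$, the event $h_t\ne f$ means $h_t\ne y$. Applying Lemma 1 conditionally on the past gives $\mathbf E\langle w_t\mathbf 1[h_t\ne y]\rangle\le\mathbf E\langle w_t\rangle/72$. The upper bound in Lemma 2 now yields

$$B\le\frac q{32}+\frac3{72}(G+B)\le\frac q{32}+\frac14(G+B).$$

Hence $B\le q/24+G/3$, and $G-B\ge\frac23G-q/24$.

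On $W$, the event $h_t=f$ means $h_t\ne y$. Each $h_t$ fits $\mathcal L_Q$, so $Pr(Q\cap\{h_t\ne y\})\le\xi q$. Integrating the lower bound in Lemma 2 over $Q\cap W\cap R$ gives $G\ge\frac34Pr(Q\cap W\cap R)-2\xi q$, and the claim follows. □

---

**Input:** base learners, unlabeled examples, and $V,\alpha,\rho,\epsilon,\delta$.

**Process:** Query $m_0=O(\frac1\rho(V\log\frac2\rho+\log\frac1\delta))$ random examples and train $f_1^0,f_2^0$. Set $f_j=f_j^0$, the clock $\tau=0$, and $s=\lceil\frac{12}\alpha\ln\frac3{\epsilon\delta}\rceil$. While $\tau<s$:

1. Compute the frequency $\tilde q$ of $Q=\{f_1\ne f_2\}$ on unlabeled data. Stop if $\tilde q\le\alpha\epsilon/4$. Otherwise put $\hat q=4\tilde q/5$.
2. Query $m$ examples from $\mathbb D_Q$ to form $\mathcal L_Q$.
3. For $j=1,2$, replace $f_j$ by $\mathrm{Repair}(f_j,\mathcal L_Q,\hat q/32,\lceil4\log_2(32/\hat q)\rceil)$. Add $1$ to $\tau$.
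4. For $j=1,2$, estimate $Pr(f_j\ne f_j^0)$. If the estimate exceeds $5\rho/16$, reset $f_j$ to $f_j^0$.

**Output:** $f_1,f_2$.

*Table 1.* Paradigm 2: Multi-view active learning with repair

---

The estimate in Step 1 is *accurate* if $|\tilde q-q|\le\frac14\max(q,\alpha\epsilon/8)$. In that case, stopping implies $q\le\alpha\epsilon/3$, and continuing implies $q/2\le\hat q\le q$. An estimate in Step 4 is accurate if it is within $\rho/16$ of the truth. Every estimate uses fresh unlabeled examples. By Chernoff bounds, polynomially many examples make all estimates accurate with probability at least $1-\delta/6$.

**Theorem 2** *Suppose $\mathbb D$ is $(\alpha,\rho)$-expanding with respect to $\mathcal B_1\times\mathcal B_2$. For arbitrary base learners, Paradigm 2 uses*

$$m_0+O\Big(\frac V\alpha\log\frac1{\epsilon\delta}\log\frac1{\alpha\epsilon}\Big)$$

*labels and achieves $err(f_1)+err(f_2)\le\epsilon$ with probability at least $1-\delta$.*

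**Proof.** By Lemma 1, both initial errors are at most $\rho/8$ with probability $1-\delta/3$. Call the run *regular* as long as this holds and all estimates have been accurate.

Consider Step 4 in a regular run. If it resets $f_j$, then $Pr(f_j\ne f_j^0)>\rho/4$, so $err(f_j)>\rho/8$ and the reset lowers the error. If it does not, then $err(f_j)\le3\rho/8+\rho/8=\rho/2$. Also $f_j\in\mathcal B_j$ throughout. Thus Eq. 1 holds at the start of every round, and stopping in Step 1 implies $r\le\epsilon$.

Suppose the round continues. Let $\xi_j$ be the supremum of the $\mathbb D_Q$-error over members of $\mathcal H_j$ fitting $\mathcal L_Q$, so that $\mathbf E\xi_j\le1/72$. Lemma 3 applies with $R=X$. Exactly one view errs at each contention point, so $Pr(Q\cap W_1)+Pr(Q\cap W_2)=q$. The total error $r'$ after Step 3 therefore satisfies

$$\mathbf E r'\le r-\Big(\frac12-\frac1{27}-\frac1{12}\Big)q\le r-\frac q4\le e^{-\alpha/12}r.\tag{4}$$

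Let $M_i$ be the value of $r\,e^{\alpha\tau/12}$ after $i$ rounds if the run is still regular, and $0$ otherwise. Keep it constant after termination. By Eq. 4 and the property of resets, $M_i$ is a nonnegative supermartingale with $M_0\le1$. By Markov's inequality, the probability that the run is regular and ends with $\tau\ge s$ and $r>\epsilon$ is at most $e^{-\alpha s/12}/\epsilon\le\delta/3$. The failure probabilities sum to less than $\delta$.

Finally, $\hat q\ge\alpha\epsilon/5$, so each of the at most $s$ rounds uses $O(V\log\frac1{\alpha\epsilon})$ labels. □

## 4. Sample Complexity of the Combination with Semi-Supervised Learning

The second logarithm in Theorem 2 is the number of steps a weight needs to climb from its floor to $1$. We now use pseudo-labels to find a small region that contains most of the errors in $Q$. Raising the floor on that region shortens the climb to $O(\log V)$ steps.

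A wrong pseudo-label voids the base learner's guarantee, but its answer can be checked without further labels. Repeated failure is also useful, since it identifies a distribution under which errors are frequent enough to be corrected directly.

In Table 2, let $N_0=2s\lceil4\log_2\frac5{\alpha\epsilon}\rceil$ and $A=\lceil\log_2(6N_0/\delta)\rceil$.

---

**Input and output:** as in Paradigm 2.

**Process:** Run Paradigm 2, putting $\kappa=32m^2\hat q$ in each round. If $\kappa\ge1$, leave Step 3 unchanged. Otherwise replace it by 3a, followed by either 3b or 3c.

**3a. Screening.** For $j=1,2$, run Eq. 3 with $f=f_j$, constant floor $\kappa$ and $T=\lceil4\log_2(1/\kappa)\rceil$. Call the average weight $g_j$. To obtain $h_t$, make up to $A$ attempts of the following kind.

- Draw $m$ examples from $\mathbb D_{w_t}$ and label them by $f_j$.
- Pass them and $\mathcal L_Q$ to the base learner, obtaining $h$.
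- Estimate $\mathbb D_{w_t}(h\ne f_j)$ to within $1/24$. Accept $h$ as $h_t$ if it fits $\mathcal L_Q$ and the estimate is at most $1/8$.

If all $A$ attempts are rejected, screening *stalls* in view $j$ at $w=w_t$, and we go to 3c.

**3b. No stall.** For $j=1,2$, replace $f_j$ by

$$\mathrm{Repair}\big(f_j,\ \mathcal L_Q,\ g_j/(2048m^2),\ \lceil4\log_2(4096m^2)\rceil\big).$$

Add $1$ to $\tau$.

**3c. Stall.** Query $n(\frac1{8m})$ examples from $\mathbb D_w$ and train $h$ on them in view $j$. Draw $\theta$ uniformly from $[0,1]$, and replace $f_j$ by $h$ on $\{w\ge\theta\}$. Add $m+1$ to $\tau$.

*Table 2.* Paradigm 3: Repair guided by pseudo-labels

---

We can now state the main result.

**Theorem 3** *Suppose $\mathbb D$ is $(\alpha,\rho)$-expanding with respect to $\mathcal B_1\times\mathcal B_2$. For arbitrary base learners, with probability at least $1-\delta$, Paradigm 3 achieves $err(f_1)+err(f_2)\le\epsilon$ and uses*

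$$m_0+O\Big(\frac{V\log V}\alpha\log\frac1{\epsilon\delta}\Big)$$

*labels, where $m_0=O(\frac1\rho(V\log\frac2\rho+\log\frac1\delta))$.*

**Proof.** There are at most $s$ rounds and at most $N_0$ screening steps. We choose the unlabeled sample sizes so that the failure probabilities of all estimates, including those in 3a, sum to at most $\delta/6$.

*False stalls.* Call a stall *false* if $\mathbb D_w(W_j)\le\frac1{4m}$. Consider an attempt at such a weight $w$, conditionally on the past.

- All its pseudo-labels are correct with probability at least $3/4$.
- By Lemma 1 with $g=f_j$ and Markov's inequality, with probability at least $5/6$ every hypothesis fitting the pseudo-labels has $\mathbb D_w(h\ne f_j)\le1/12$.
- Its estimate is accurate with probability at least $11/12$.

When all three events occur, the attempt is accepted. This has probability at least $1/2$. Hence the probability of any false stall is at most $N_02^{-A}\le\delta/6$. We add the absence of false stalls to the definition of a regular run, and define $M_i$ as before.

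We show that $M_i$ is still a supermartingale. Rounds with $\kappa\ge1$ are covered by Eq. 4. For any other round, define $\xi_1,\xi_2$ as in Theorem 2 and put

$$\gamma=\frac5{12}-6(\xi_1+\xi_2).$$

Then $\gamma\le1$ and $\mathbf E\gamma\ge1/4$. Let $\mathcal G$ be the history up to the end of 3a. Suppose that the run is regular up to this point, and let $r',\tau'$ be the values just before Step 4.

*Case 3b.* Every accepted hypothesis has $\mathbb D_{w_t}(h_t\ne f_j)\le1/6$. Lemma 2 gives $\langle g_j\rangle\le\kappa+\frac12\langle g_j\rangle$, so $\langle g_j\rangle\le2\kappa$. The floor passed to Repair thus has mean at most $\hat q/32\le q/32$.

Lemma 2 also shows that, wherever $g_j<1/2$, more than one eighth of the accepted hypotheses agree with $f_j$. On $W_j$ these hypotheses are wrong. All accepted hypotheses fit $\mathcal L_Q$, so Markov's inequality gives

$$Pr(Q\cap W_j\cap\{g_j<1/2\})\le8\xi_jq.$$

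The set $R$ in Lemma 3 contains $\{g_j\ge1/2\}$. The expected gain in view $j$ is therefore at least $\frac12Pr(Q\cap W_j)-6\xi_jq-q/24$. Adding the two views,

$$\mathbf E[r'\mid\mathcal G]\le r-\gamma q.\tag{5}$$

*Case 3c.* The stall is not false, so $f_j$ has error above $\frac1{4m}$ under $\mathbb D_w$. The new hypothesis has expected error at most $\frac1{8m}$ under $\mathbb D_w$, and it replaces $f_j$ at $x$ with probability $w(x)$. Since $w\ge\kappa$, the expected gain is at least

$$\frac{\langle w\rangle}{8m}\ge4m\hat q\ge2mq\ge(m+1)q.$$

Using Eq. 1 and $q\le r$, we obtain

$$\mathbf E[r'\mid\mathcal G]\le r-(m+1)q\le(r-q)\Big(1-\frac{mq}r\Big)\le(r-q)e^{-\alpha m/3}.\tag{6}$$

*The error bound.* In both cases, Eqs. 5 and 6 give

$$\mathbf E\big[r'e^{\alpha(\tau'-\tau)/12}\mid\mathcal G\big]\le e^{\alpha/12}(r-\gamma q).$$

The right side is always nonnegative. It therefore also bounds the contribution, namely zero, of histories that become irregular during 3a. Averaging over $\mathcal G$ gives at most $e^{\alpha/12}(r-q/4)\le r$. An accurate Step 4 cannot increase the error, so $M_i$ is a supermartingale. As in Theorem 2, the run is regular and ends with $r\le\epsilon$, except with probability $\delta/3+\delta/6+\delta/6+\delta/3=\delta$.

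*The number of labels.* If $\kappa\ge1$, or if 3b is executed, Repair takes $O(\log m)$ steps. Such a round costs $O(V\log V)$ labels and advances the clock by $1$. A round with a stall costs $m+n(\frac1{8m})=O(mV\log V)$ labels and advances the clock by $m+1$.

In a regular run, a stall implies $(m+1)q\le r$ by Eq. 6, and hence $m+1\le3/\alpha\le s$. The clock therefore never exceeds $2s$, and the total cost is $m_0+O(sV\log V)$. □

Paradigm 3 is efficient. It makes $O(N_0A+s\log V)$ calls to the base learners. Every weight is at least $\hat q/64\ge\alpha\epsilon/320$, so in a regular run rejection sampling needs $O(\frac1{\alpha\epsilon})$ unlabeled draws per example in expectation. The output is evaluated by replaying the stored updates.

Thus Theorem 3 gives a polynomial-time active learner whenever consistent hypotheses can be found and evaluated in polynomial time in each view. Unlike the semi-supervised variant of Wang and Zhou (2008), it needs neither real-valued confidences nor a Lipschitz condition on the classes.

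## 5. Lower Bounds on the Sample Complexity

We first show that Theorems 2 and 3 are tight for constant $\delta$ and $\rho$, including the factor $\log V$.

**Theorem 4** *Let $V$ exceed an absolute constant, and suppose that $\alpha\le\frac12$, $\epsilon\le(\alpha/V)^8$ and $\frac1\alpha\ln\frac1\epsilon\le\exp(V^{1/3})$. In each case below there are base learners and a task of VC-dimension at most $V$, which is $(\alpha,\frac18)$-expanding for all pairs of classifiers, such that reaching error $\epsilon$ with probability $\frac12$ requires*

*(a) $\Omega(\frac V\alpha\log^2\frac1\epsilon)$ labels for any purely active black-box algorithm;*

*(b) $\Omega(\frac{V\log V}\alpha\log\frac1\epsilon)$ labels for any black-box algorithm making at most $\exp(\sqrt V/10)$ calls.*

**Proof.** Put $L=\lfloor\frac18\log_2\frac1\epsilon\rfloor$ in case (a) and $L=\lfloor\log_2(\sqrt V/4)\rfloor$ in case (b). In both cases $2^L\le\epsilon^{-1/8}$. Put $v=\lfloor V/64\rfloor$. Below, $o(1)$ refers to $V\to\infty$, uniformly in the other parameters.

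*The distribution.* Each view is a disjoint union of copies of $[0,1]$, called *cells*. A *type* is a pair of cells, one in each view. An example is generated by choosing a type and then independent uniform points in its two cells.

The positive cells $P_0,P_1,\dots$ alternate between the views. The type formed by $P_k$ and $P_{k+1}$ is *link $k$*. Its mass is $p_0=\frac14$ for $k=0$ and $p_k=\frac\alpha4(1-\alpha)^{k-1}$ for $k\ge1$. The tails $\pi_k=\sum_{i\ge k}p_i$ satisfy $\pi_0=\frac12$ and $\pi_k\le p_k/\alpha$. Let

$$I=\{k\ge1:\pi_k\le\sqrt\epsilon,\ \pi_{k+1}>\epsilon\},\qquad K=|I|=\Theta\Big(\frac1\alpha\log\frac1\epsilon\Big).$$

Each view has one negative *plain* cell. For $k\in I$ there is also a negative cell $J_k$ in the view of $P_k$. The type *decoy $k$* pairs $J_k$ with the plain cell of the other view and has mass $2^Lp_k$. The *plain type* pairs the two plain cells and has the remaining mass, which is at least $\frac12-2^L\sqrt\epsilon\ge\frac14$.

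*Expansion.* Take any pair with $Pr(W_1\cup W_2)\le\frac18$. Let $t_C$ be the fraction of cell $C$ on which the classifier of its view errs. Given the type $(C,C')$, the probability that both err is at most $\min(t_C,t_{C'})$. The probability of contention is

$$\Delta=t_C+t_{C'}-2t_Ct_{C'}\ge|t_C-t_{C'}|.$$

Link $0$ and the plain type have mass at least $\frac14$. For them both fractions are at most $\frac12$, and so $\Delta\ge\max(t_C,t_{C'})$.

Writing $\Delta_i$ for the value on link $i$, we get $t_{P_{k+1}}\le\Delta_0+\dots+\Delta_k$. The positive part of $W_1\cap W_2$ therefore has mass at most

$$\sum_kp_k\sum_{i\le k}\Delta_i=\sum_i\pi_i\Delta_i\le\frac1\alpha\sum_ip_i\Delta_i.$$

Every negative type contains a plain cell, so the negative part has mass at most $\frac12\Delta_{\rm plain}\le\frac1\alpha Pr(\text{plain})\Delta_{\rm plain}$. Adding the two bounds proves expansion.

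*The classes.* For $k\in I$ and $1\le l\le L$, let $J_{k,l}$ be the initial segment of $J_k$ of mass $2^lp_k$. Order the $KL$ *stages* $(k,l)$ by increasing $k$ and then by decreasing $l$. In each view, the *stage hypothesis* is positive exactly on the part of $P_0\cup\dots\cup P_k\cup J_{k,l}$ lying in that view.

Let $\mathcal H_j$ consist of all functions that differ from $c_j$ or from a stage hypothesis in at most $16v\le V/4$ points. On $V$ points it realizes at most $(KL+1)2^{0.82V}$ patterns. This is less than $2^V$, because $KL=\exp(O(V^{1/3}))$.

*The base learners.* The stage advances after every $v$ label queries. On a call, the learner compares the proposed labels with the current stage hypothesis. If they conflict on at most $16v$ distinct examples, it returns that hypothesis reversed on these points. If there are more conflicts and all proposed labels are correct, it returns $c_j$; we call this a *breakthrough*. Otherwise it returns the stage hypothesis unchanged. These are valid base learners.

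Consider an algorithm making fewer than $KLv$ queries. Without a breakthrough, all returned hypotheses are almost everywhere negative on the plain type and on the links beyond $\max I$. The output is almost everywhere constant there, so its error exceeds $\epsilon$. It remains to show that a breakthrough has probability $o(1)$. For this we may study the run in which breakthroughs are also answered by the unchanged stage hypothesis, since the two runs agree until the first one.

*What the algorithm knows.* At stage $(k,l)$, divide the examples into three parts.

- The *frontier* $F_{k,l}$ consists of link $k$ and the decoy examples in $J_{k,l}$.
- The *background* consists of the plain type and all links and decoys of index above $k$.
- All other examples are *settled*. Both stage hypotheses are correct on them.

Reveal the part containing each drawn example, and reveal queried and settled examples completely. This information is refined as the stages advance. It determines all answers of the learners, since distinct examples almost surely have distinct points in each view. Given this history, the unqueried frontier and background examples are therefore independent, each distributed as $\mathbb D$ conditioned on its part.

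*Queries find few errors.* A new query in the background finds a non-plain example with probability at most $4(1+2^L)\sqrt\epsilon\le8\epsilon^{3/8}$. Since $V/\alpha\le\epsilon^{-1/8}$, the probability that this ever happens is at most

$$8KLv\,\epsilon^{3/8}=O\big(\epsilon^{1/4}\log^2(1/\epsilon)\big)=o(1).$$

Next fix $(k,l)$. Let $Z$ count the examples of $F_{k,l}$ first queried in stages $(k,l')$ with $l'\ge l$. A query in stage $(k,l')$ contributes with conditional probability at most

$$\frac{1+2^l}{1+2^{l'}}\le2^{l-l'+1}.$$

Each stage has at most $v$ queries, so these bounds sum to at most $4v$. Hence $\mathbf E2^Z\le e^{4v}$ and $\mathbf P(Z>8v)\le e^{-v}$. A union bound over stages costs $KLe^{-v}=o(1)$.

Outside these exceptional events, each current stage hypothesis is at all times wrong on at most $8v$ queried examples. A purely active algorithm then has no breakthrough, which proves (a).

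*Guessing does not help.* In case (b), a breakthrough must then correctly contradict the stage hypothesis on more than $8v$ unqueried examples. Given the history, that hypothesis is right on each unqueried example independently, with probability at least $1/(1+2^L)\ge2/\sqrt V$. Each call thus succeeds with probability at most $\exp(-16v/\sqrt V)\le\exp(-\sqrt V/5)$. A union bound over the calls proves (b). □

The same construction shows that Theorem 1 is tight in this range for constant $\delta$. Take $L=1$, move the mass of the decoys to the plain type, and let a learner keep returning $c_j$ after a breakthrough. Error regions then only shrink, up to null sets, so Eq. 2 holds. The background estimate is unchanged and $Z\le v$. Paradigm 1 therefore needs $Kv=\Omega(\frac V\alpha\log\frac1\epsilon)$ labels.

Our last result explains why Theorems 2 and 3 assume expansion beyond $\mathcal H_1\times\mathcal H_2$.

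**Theorem 5** *Let $V\ge6$ and $\epsilon\le\frac16$. There are classes of VC-dimension at most $V$ and a family of tasks, each $(1,1)$-expanding with respect to $\mathcal H_1\times\mathcal H_2$, with the following property. Even when the base learners minimize empirical error with a fixed tie-breaking rule, every black-box algorithm using at most $2^{V/2-3}$ calls and at most $\frac V{36\epsilon\log_2(1/(2\epsilon))}$ labels has error above $\epsilon$ with probability at least $\frac58$ on some task.*

**Proof.** Let $p=2\epsilon$ and $X_j=\{-1,1\}^{2^V}$. Let $\mathcal H_j$ consist of the $2^V$ coordinate functions, with ties broken by index. Choose indices $a_1,a_2$ independently and uniformly. The label is positive with probability $p$, and coordinate $a_j$ of view $j$ equals the label. All other coordinates are independently positive with probability $p$.

Two non-target coordinates from different views disagree with probability $2p(1-p)$ and both err with probability $p(1-p)$. A pair containing a target has no common error. This proves expansion.

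Let $n$ and $N$ be the label and call budgets. In the *blind run*, learner $j$ is forbidden to return coordinate $a_j$. Say that view $j$ is *exposed* if, at some call of the blind run, its learner would have chosen $a_j$ had it been allowed. If neither view is exposed, the real run equals the blind run. Its output then uses only coordinates independent of the label, so its error is at least $p>\epsilon$.

The blind run sees labels only through queries, so each new query is positive with probability $p$. With probability at least $\frac78$, its string of answers, padded with negatives to length $n$, has at most $8pn$ positives. As $p<1/e$, the number of such strings is at most

$$p^{-8pn}(1+p)^n\le p^{-9pn}\le2^{V/2}.$$

Fix one such string and use it to answer the queries, regardless of the true labels. Exposure of view $j$ now does not involve the values of the other view's target coordinate. Its probability is therefore unchanged if all coordinates of both views are made independent.

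Under that law, exposure implies that the unrestricted run with the same answers returns a target index at some call. The unrestricted run is independent of $(a_1,a_2)$, so this has probability at most $N2^{-V}$.

Summing over strings and views, the probability of exposure with true answers is at most $\frac18+2^{V/2}\cdot2N2^{-V}\le\frac38$. Some choice of $(a_1,a_2)$ does no better than this average. □

In particular, Eq. 2 cannot simply be deleted from the analysis of Paradigm 1.

## 6. Conclusion

We have sharpened the sample complexity of multi-view active learning under its original assumptions, and removed non-degradation when expansion holds for combinations of hypotheses. With arbitrary consistent learners, purely active learning needs order $\frac V\alpha\log^2\frac1\epsilon$ labels, and its combination with semi-supervised learning needs order $\frac{V\log V}\alpha\log\frac1\epsilon$, in the range of Theorem 4.

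The lower bounds concern black-box algorithms, and Theorem 4 uses learners whose choices depend on the history. It remains open whether learners without memory permit smaller bounds. Extending the upper bounds to noisy labels is another natural question.
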